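# The Limits of Local Work: No Recipe for Local Epochs Beats Non-Local Methods on Convex Lipschitz Federated Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In most federated learning methods, each sampled client runs several epochs of gradient steps on its own data. The methods differ in their step sizes, numbers of epochs, aggregation weights and server optimizers. We prove a lower bound that covers all of these choices at once. For convex, $L$-smooth and $G$-Lipschitz losses in the cross-device setting, the worst-case error after $R$ rounds is at least $\min\{LD^2/R^2,\,GD/\sqrt R\}$ up to logarithmic factors, where $D$ bounds the distance to a solution. Methods with no local work attain this rate, up to the usual client sampling error. The server may be randomized, inspect individual updates, and adaptively give each client any step sizes and any number of epochs. With small steps, an analogous barrier holds for identically distributed data, however often they are reshuffled and reused. The proof builds one convex function whose gradient flow simulates a non-conservative vector field at every time scale.

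## 1 Introduction

Federated learning (FL) fits a shared model to data held by many clients. We consider the problem

$$
\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x)=\frac1m\sum_{j=1}^m f_{ij}(x). \tag{1}
$$

A lower bound for equal dataset sizes is also a lower bound for any class that permits imbalance. In *cross-device* FL, $n$ is so large that a client is rarely sampled twice.

Since FedAvg (McMahan et al., 2017), the standard way to save communication has been to run local epochs. Much work has gone into using them well. FedNova rescales the updates (Wang et al., 2020), FedShuffle rescales the local step sizes (Horváth et al., 2022), and other methods change the server optimizer (Reddi et al., 2021; Jhunjhunwala et al., 2023).

Horváth et al. unify several such recipes in their FedShuffleGen framework. They observe that their rates do not improve on distributed gradient descent with client sampling. They also assert, without proof, that the same holds for every local method that uses no global information.

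Existing lower bounds do not settle this assertion for Lipschitz losses. Bounds for FedAvg fix the server rule and the form of the schedule. Bounds for general algorithms are too weak, because a local *proximal* step does improve on non-local methods (Section 5.2). A proof must therefore use a property of gradient descent that persists however long it is run. Table 1 summarizes the situation.

**Table 1:** Lower bounds with exact local gradients and unlimited local work. *SO* = general Server Optimizer, *AS* = Adaptive local Schedule.

| | SO | AS | Bound for large $L$ |
|---|---|---|---|
| Woodworth et al. (2020), Glasgow et al. (2022), Patel et al. (2026) | ✗ | ✗ | specific to FedAvg |
| Arjevani & Shamir (2015) | ✓ | ✓ | $GD/R$ |
| *This work* (local gradient steps) | ✓ | ✓ | $GD/\sqrt R$, up to logarithms |

**Contributions.**

- **A lower bound for all recipes.** Theorem 5.1 proves the assertion for methods whose local work consists of plain epochs. It allows randomized servers and adaptive, client-specific schedules.
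- **Similar clients do not remove the barrier.** Theorem 5.2 treats identically distributed data with unlimited reuse. Theorem 5.3 treats two always-available clients whose losses differ by a linear function.
- **Theoretical analysis.** We embed a family of non-conservative fields in a single convex gradient flow. The resulting function is hard for all durations of local training simultaneously.

## 2 Related Work

**Lower bounds for local update methods.** Karimireddy et al. (2020), Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026) bound the performance of FedAvg itself. Wang (2026) determines a trade-off between bias and conditioning for a fixed local rule. Arjevani & Shamir (2015) allow general local computation and obtain $\Omega(1/\varepsilon)$ rounds for convex Lipschitz losses. We obtain $\tilde\Omega(1/\varepsilon^2)$ rounds for local epochs.

Woodworth et al. (2021) show that, with a stochastic gradient oracle, the better of accelerated minibatch and single-machine SGD is nearly optimal. Their oracle does not give repeated access to smooth convex sample losses, which is the setting of Theorem 5.2.

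**Server optimizers.** On quadratics, FedAvg follows the gradient of a surrogate loss (Charles & Konečný, 2021). Charles & Rush (2022) show that its update need not be a gradient field in general. Khaled et al. (2025) analyze server acceleration for identically distributed clients. Devolder et al. (2014) show that acceleration accumulates the errors of an abstract inexact oracle. Our result shows that actual gradient descent trajectories can produce such an obstruction.

**Techniques.** We start from the max-function of Nemirovski (1994) and hide it by a random rotation (Woodworth & Srebro, 2016; Carmon et al., 2020). We use convex interpolation (Rockafellar, 1966; Taylor et al., 2017) and the classical dyadic decomposition of triangular matrices (see Kwapień & Pełczyński, 1970). Correcting a defect by small, fast spirals in extra dimensions is in the spirit of Nash (1954).

## 3 Notation and Assumptions

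Norms are Euclidean, and $f^\star=\min f$.

**Assumption 3.1.** Each $f_{ij}$ is convex and $G$-Lipschitz, and its gradient is $L$-Lipschitz.

**Assumption 3.2.** The function $f$ has a minimizer of norm at most $D$.

Assumption 3.1 implies the gradient similarity and bounded variance assumptions of Horváth et al. (2022). In each round, a cohort of $b$ clients is drawn uniformly at random, independently of the past.

## 4 Plain Local Methods

A *plain local method* is any instance of Algorithm 1.

> **Algorithm 1** Plain local method
>
> 1. **for** each round $r=0,\dots,R-1$ **do**
> 2. &emsp;the server chooses $x^r$ with $\|x^r\|\le RD$ and sends it to the cohort
> 3. &emsp;**for** each client $i$ in the cohort **do**
> 4. &emsp;&emsp;set $y\leftarrow x^r$
> 5. &emsp;&emsp;**for** any finite number of epochs **do**
> 6. &emsp;&emsp;&emsp;choose a step size $\eta>0$ and a permutation $\Pi$
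> 7. &emsp;&emsp;&emsp;**for** $j=1,\dots,m$, update $y\leftarrow y-\eta\nabla f_{i\Pi_j}(y)$
> 8. &emsp;&emsp;send $\Delta_i=y-x^r$ to the server
> 9. the server outputs $x^R$ with $\|x^R\|\le RD$

All choices may be randomized and may depend on the client identities and on all earlier updates. The class contains FedAvg, FedNova, FedShuffle and every other instance of FedShuffleGen, under any server optimizer whose models stay in the stated ball. It excludes corrections and proximal terms in line 7.

### 4.1 Freedom in the Amount of Local Work

Call the sum of a client's step sizes its *duration*. A very short run returns a gradient, since after one epoch

$$
\|\Delta_i/(m\eta)+\nabla f_i(x^r)\|\le LGm\eta. \tag{2}
$$

A long run with small steps follows the gradient flow. By varying the duration, the server can probe any part of that flow. An instance designed against one duration is therefore insufficient.

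Consider the function $\max_j(-x_j-j/N)$, with about $N$ pieces. A gradient query uncovers one new coordinate. A flow of unit duration uncovers about $\sqrt N$, because it lowers the top piece until many pieces are tied and then moves along all of them. We need a convex function that never spreads its motion over new coordinates in this way.

### 4.2 Hiding Rotation in Private Coordinates

We let motion along each coordinate penalize all later pieces. This prevents spreading. However, the interaction is asymmetric, so the resulting field is not a gradient.

To repair this, we give each client *private* coordinates in addition to the shared *public* ones. Spirals in the private coordinates cancel the asymmetry exactly. One private coordinate, the *clock*, decelerates and thereby supplies the required convexity. Each dyadic time scale needs its own spirals, so the total cost is polylogarithmic.

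The clock has a second use. Discrete steps leak a small amount of information about later coordinates. The server cannot amplify this leak without also amplifying the clock displacement and leaving the ball.

## 5 Lower Bounds

Define
$$
\mathcal E=\min\Big\{\frac{LD^2}{R^2},\ \frac{GD}{\sqrt R}\Big\}.
$$
Throughout, $R\ge2$, $b\ge1$ and $L,G,D>0$ are arbitrary, and $c$ is a sufficiently large absolute constant.

**Theorem 5.1.** *Let $m\ge(2bR)^c$. There are $n,d\le(2bR)^c$ such that, for every plain local method, some problem satisfying Assumptions 3.1 and 3.2 has*
$$
\mathbf E[f(x^R)-f^\star]\ \ge\ \frac{\mathcal E}{\log_2^c(2bR)}.
$$
*The same holds for every $m\ge1$ if all local step sizes are at most $\max\{1/L,D/G\}/(2bR)^c$.*

The first part places no restriction on step sizes. The second covers all step sizes up to $2/L$, for any dataset size, once $L\ge2(2bR)^cG/D$.

We compare the bound with non-local methods. Given unbiased gradients of variance $\sigma^2$ of a convex $L$-smooth function on a ball of radius $D$, accelerated SGD has expected error

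$$
\mathcal O\big(LD^2/R^2+\sigma D/\sqrt R\big) \tag{3}
$$

after $R$ queries in that ball (Lan, 2012). Here $\sigma^2\le G^2/b$. Projected SGD has error $\mathcal O(GD/\sqrt R)$, even for $b=1$. The better of the two has error $\mathcal O(\mathcal E+GD/\sqrt{bR})$, and by (2) both are limits of plain local methods.

Theorem 5.1 is therefore tight up to logarithms whenever $b\ge G^2R^3/(LD)^2$. In particular, if $L\ge R^{3/2}G/D$, then polynomially many clients with unlimited local epochs do no better in the worst case, up to logarithms, than one client returning one gradient per round.

### 5.1 Similar Clients

Suppose next that every round uses $b$ new clients. Each holds $m$ independent samples from one common distribution, and $f$ is the population risk.

**Theorem 5.2.** *Let $m\ge1$. There is $d\le(2bmR)^c$ such that, for every plain local method with step sizes at most $\max\{1/L,D/G\}/(2bmR)^c$, some distribution satisfying Assumptions 3.1 and 3.2 has*
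$$
\mathbf E[f(x^R)-f^\star]\ \ge\ \frac1{\log_2^c(2bmR)}\min\Big\{\frac{LD^2}{mR^2},\ \frac{GD}{\sqrt{mR}}\Big\}.
$$

For large $L$, this covers all step sizes up to $2/L$. The bound is then the rate of one-pass SGD on $mR$ samples, although the method sees $bmR$ samples and may reuse them without limit.

The next result uses neither client sampling nor differences in curvature. It concerns gradient flow, the limit of many small steps.

**Theorem 5.3.** *Suppose that in each round two clients run gradient flow from $x^r$, for a common duration chosen by the server, and that the server sees their average endpoint. For every deterministic server with $\|x^r\|\le RD$, in sufficiently high dimension, there are convex $G$-Lipschitz losses, possibly nonsmooth, such that $f_1-f_2$ is linear, Assumption 3.2 holds, and*
$$
f(x^R)-f^\star\ \ge\ \frac{GD}{\sqrt R\,\log_2^c(2R)}.
$$

### 5.2 Improving upon Non-Local Methods

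The restriction to plain epochs is necessary, by a standard smoothing argument (see Woodworth & Srebro, 2016). Suppose clients solve the FedProx subproblem (Li et al., 2020)
$$
f_i^\lambda(x)=\min_y\big\{f_i(y)+\|y-x\|^2/(2\lambda)\big\}.
$$
Their update is $-\lambda\nabla f_i^\lambda(x)$. The Moreau envelope $f_i^\lambda$ is convex, $G$-Lipschitz, $1/\lambda$-smooth, and within $\lambda G^2/2$ of $f_i$. Applying (3) with $\lambda=D/(GR)$ gives error $\mathcal O(GD/R+GD/\sqrt{bR})$.

Thus the assertion of Horváth et al. holds on this problem class for their whole family of recipes, but not for every method that uses only local data.

## 6 Conclusion

On convex Lipschitz cross-device problems, tuning plain local epochs and the server rule cannot improve the worst-case optimization rate by more than logarithmic factors.

Two questions remain open. Theorem 5.1 uses the fact that clients do not return, and we do not know the complexity when the server can revisit individual clients from starting points of its choice. The theorem also does not cover large steps on small datasets.

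# Appendix

## A Technicalities

Let $N=2^h$ be the smallest power of two that is at least $\max\{16,R+2\}$. Set
$$
B=3R\sqrt N,\qquad \beta=(2bR)^{-C},\qquad k=\lceil4\log_2(1/\beta)\rceil,\qquad \tau_l=\frac{2^l}{4Nh}.
$$
Let $J$ be the least integer with $\tau_J\ge B+2$.

We write $u\lesssim v$ if $u\le k^{C'}v$ for an absolute constant $C'$ that does not depend on $C$. A term $\tilde{\mathcal O}(v)$ has absolute value $\lesssim v$. The absolute constant $C$ is chosen last. Taking it large ensures that $h,J\le k$, that $N,B,bR\le\beta^{-1/8}$, and that each of the finitely many implicit factors below is at most $\beta^{-1/4}$.

For complex vectors, $\langle Z,Z'\rangle=\sum_j\overline{Z_j}Z'_j$. When complex coordinates are regarded as real ones, the inner product is the real part of this.

### A.1 Convex Interpolation

**Lemma A.1** (approximate interpolation). *Let $(X_i,g_i,\Lambda_i)$ be any family of points, vectors and numbers, with the $g_i$ bounded. Put $\mathcal D_{ij}=\Lambda_j-\Lambda_i-\langle g_i,X_j-X_i\rangle$. Suppose that, for some $\lambda>0$ and $\beta_j\ge0$,*
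$$
\|g_i-g_j\|^2\le2\mathcal D_{ij}/\lambda+\beta_j^2\quad\text{for all }i,j.
$$
*Then there is a convex $1/\lambda$-smooth function $H$, with all gradients in the closed convex hull of the $g_i$, such that for every $j$,*
$$
H\ge\Lambda_j+\langle g_j,\cdot-X_j\rangle,\qquad H(X_j)\le\Lambda_j+\lambda\beta_j^2/2,\qquad\|\nabla H(X_j)-g_j\|\le\beta_j.
$$

*Proof.* Let $H$ be the Moreau envelope, with parameter $\lambda$, of
$$
\sup_i\big\{\Lambda_i+\tfrac\lambda2\|g_i\|^2+\langle g_i,\cdot-X_i\rangle\big\}.
$$
At $X_j-\lambda g_j$, the $i$-th affine function equals
$$
\Lambda_j-\mathcal D_{ij}+\tfrac\lambda2\|g_i-g_j\|^2-\tfrac\lambda2\|g_j\|^2\ \le\ \Lambda_j+\tfrac\lambda2\beta_j^2-\tfrac\lambda2\|g_j\|^2.
$$
Hence the supremum is finite and the second inequality holds. Gradients of $H$ are subgradients of the supremum, so they lie in the stated hull.

The envelope of the $j$-th affine function alone gives the first inequality. The difference between its two sides is nonnegative, $1/\lambda$-smooth, and at most $\lambda\beta_j^2/2$ at $X_j$. Its gradient there has norm at most $\beta_j$. ∎

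### A.2 Two Spirals

Let $\chi=0$ on $(-\infty,1]$, let $\chi=1$ on $[2,\infty)$, and let
$$
\chi(u)=\frac{(u-1)^k}{(u-1)^k+(2-u)^k}\quad\text{on }[1,2].
$$
Put $\mu=\chi(1-\chi)$ and $\rho(u)=\chi(u)-\chi(u/2)$.

**Lemma A.2** (spirals). *Let $\epsilon$ be at most a suitable fixed negative power of $k$. There are $C^2$ functions $a,\alpha:\mathbb R\to\mathbb C$, vanishing outside $(1,4)$ and $(1,2)$ respectively, such that with $q=\mathrm{Re}(\bar\alpha\dot\alpha)$,*
$$
\mathrm{Im}(\bar a\dot a)=\rho,\qquad|\mathrm{Re}(\bar a\dot a)|\lesssim\epsilon^2\rho,\qquad|\dot\alpha|^2-\tfrac12\dot q=\dot\chi,\qquad|q|\lesssim\epsilon^2\mu. \tag{4}
$$
*The implicit factors in (4) do not depend on $\epsilon$. If also $1/\epsilon\lesssim1$, then the first two derivatives of $a,\alpha,q,\chi$ are $\tilde{\mathcal O}(1)$, and*
$$
|\dot a|^2\lesssim\min\{\sqrt\rho,\ \rho+2^{-k}\},\qquad|\dot\alpha|^2\lesssim\min\{\sqrt\mu,\ \mu+2^{-k}\}. \tag{5}
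$$

*Proof.* Put $w=(u-1)(2-u)$ and $W=(u-1)(4-u)$. On $(1,2)$ we have $\dot\chi=k\mu/w$ and $\mu\le\min\{1,(4w)^k\}$. Repeated differentiation gives $|\chi^{(j)}|,|\mu^{(j)}|\lesssim\mu/w^j$ for $1\le j\le3$.

Treating $(1,\frac32]$, $[\frac32,3]$ and $[3,4)$ separately gives $|\rho^{(j)}|\lesssim\rho/W^j$ and $\rho\le\min\{1,W^k\}$. In particular, $\mu/w^3$ and $\rho/W^3$ are at most $64$, and they vanish at the endpoints. Splitting at $4w=\frac12$ and at $W=\frac12$ gives
$$
\mu/w\lesssim\mu+2^{-k},\qquad\rho/W\lesssim\rho+2^{-k}.
$$

Let $a$ have modulus $\epsilon\sqrt{\rho W}$ and angular velocity $1/(\epsilon^2W)$. Then $\mathrm{Im}(\bar a\dot a)=\rho$ and $\mathrm{Re}(\bar a\dot a)=\frac12\epsilon^2(\rho W)'$.

Let $\alpha=re^{\mathrm i\vartheta}$, where
$$
r=\epsilon\sqrt{\mu w},\qquad\dot\vartheta^2=\frac k{\epsilon^2w^2}+\tfrac12(\ln r)''.
$$
We have $|(\ln r)^{(j)}|\lesssim w^{-j}$ for $1\le j\le3$, independently of $\epsilon$. For small $\epsilon$, the right side is therefore within a factor two of its first term, and $|\ddot\vartheta|\lesssim1/(\epsilon w^2)$. Since $q=r\dot r=\frac12\epsilon^2(\mu w)'$,
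$$
|\dot\alpha|^2-\tfrac12\dot q=r^2\big(\dot\vartheta^2-\tfrac12(\ln r)''\big)=k\mu/w=\dot\chi.
$$
This proves (4).

If $1/\epsilon\lesssim1$, differentiation gives, for $j\le2$,
$$
|a^{(j)}|\lesssim\sqrt{\rho W}/W^j,\qquad|\alpha^{(j)}|\lesssim\sqrt{\mu w}/w^j,\qquad|q^{(j)}|\lesssim\mu/w^j.
$$
The remaining claims follow. ∎

## B The Hard Client

For $x\in\mathbb R^{N-1}$, define
$$
\ell_0(x)=-2,\qquad\ell_j(x)=-x_j-j/N\quad(1\le j<N),\qquad\psi=\max_j\ell_j.
$$
Let $x^\star=(3,\dots,3)$ and $\mathcal B=\{x:\|x\|\le B\}$. Say that $x$ is *$r$-limited* if $|x_j|\le1/(4N)$ for all $j>r$.

For two points $x,x'$ and a function $g$ of the point, we abbreviate $g=g(x)$, $g'=g(x')$ and $\delta g=g'-g$.

### B.1 Fields That Uncover One Coordinate at a Time

**Lemma B.1** (one field per scale). *Let $A=218h^3$. For $0\le l\le J$, there are a field $v_l:\mathcal B\to\mathbb R^{N-1}$, a complex vector function $Z_l$, a real function $\Phi_l$, and numbers $\sigma_l=\sigma_l(x,x')\ge0$ with the following properties. Here $\Psi_l=(\Phi_l-\Phi_{l-1})/\tau_l$ for $l\ge1$.*

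1. $\delta\Phi_l+\langle v_l,x'-x\rangle\ge\tau_l\big(\sigma_l^2-\mathrm{Im}\langle Z_l,Z_l'\rangle\big)$.
2. $\|v_l\|,\|Z_l\|,|\Psi_l|\le A$. *Also* $\|\delta v_l\|,\|\delta Z_l\|\lesssim\sigma_l$ *and* $|\delta\Psi_l|\lesssim\sigma_{l-1}+\sigma_l$.
3. *$Z_0=0$, $v_J=0$, and $Z_J$ is constant.*
4. *If $x$ is $r$-limited, every $v_l(x)$ vanishes in the coordinates $j>r+1$.*
5. *$\psi-\frac18\le\Phi_0\le\psi$, and $v_0(x^\star)=0$.*

*Proof.* **An asymmetric penalty.** Let $I$ range over the dyadic intervals of $\{0,\dots,N-1\}$. Write $|I|=2^{\mathrm{lev}(I)}$, and let $I^-,I^+$ be the left and right halves. Let $\mathrm{lev}(i,j)$ be the level of the smallest dyadic interval containing $i$ and $j$. For $p\in\mathbb R^N$, put $p(I)=\sum_{j\in I}p_j$ and
$$
Vp=\big(p(I)\big)_I,\qquad\mathcal Zp=\Big(\sqrt{2\,\mathrm{lev}(I)}\,\big(p(I^+)+\mathrm i\,p(I^-)\big)\Big)_{|I|\ge2}.
$$
The form $S(p,p')=\mathrm{Im}\langle\mathcal Zp,\mathcal Zp'\rangle$ is antisymmetric. We have $\|p\|\le\|Vp\|$ and $\|\mathcal Zp\|^2\le2h\|Vp\|^2$. Probability vectors satisfy $\|Vp\|^2\le h+1$, and therefore
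$$
|S(p,p')|=|S(p,p'-p)|\le3h^{3/2}\|V(p'-p)\|. \tag{6}
$$

Let $\iota_l=0$ for $l\le1$ and $\iota_l=1$ otherwise. Define $M_l(p,p')=\langle Vp,Vp'\rangle+\iota_lS(p,p')$. On basis vectors,
$$
M_l(\mathbf e_j,\mathbf e_i)=h+1-\mathrm{lev}(i,j)+2\iota_l\,\mathrm{sign}(j-i)\,\mathrm{lev}(i,j). \tag{7}
$$

For $0\le l\le J+1$, let $p_l=p_l(x)$ be a probability vector supported on the maximizers of
$$
j\mapsto\ell_j(x)-\tau_lM_l(\mathbf e_j,p_l). \tag{8}
$$
It exists because every finite symmetric two-player game has a symmetric equilibrium (Nash, 1951). Put $\varphi_l=\langle p_l,\ell\rangle-\frac{\tau_l}2\|Vp_l\|^2$. By (7) and (8),
$$
\psi-3h\tau_l\le\varphi_l\le\psi. \tag{9}
$$

Condition (8) at $x'$ gives
$$
\langle p_l',\ell'\rangle-\tau_lM_l(p_l',p_l')\ge\langle p_l,\ell'\rangle-\tau_lM_l(p_l,p_l').
$$
Rearranging,
$$
\delta\varphi_l-\langle p_l,\delta\ell\rangle\ge\tfrac{\tau_l}2\|V\delta p_l\|^2-\tau_l\iota_lS(p_l,p_l'). \tag{10}
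$$
Applying (10) in both orders to two solutions at the same point shows that $p_l(x)$ is unique.

**Supports.** Let $x$ be $r$-limited, with $r+1<N$, and solve (8) using only the indices $0,\dots,r+1$. For $j>r+1$ we have $\ell_{r+1}-\ell_j\ge1/(2N)$.

If $l\ge2$, then (7) is nondecreasing in $j\ge i$, so $j$ is penalized at least as much as $r+1$. If $l\le1$, the two penalties differ by at most $\tau_lh\le1/(2N)$. In both cases the restricted solution solves the full problem. By uniqueness, $p_l(x)$ is supported on $\{0,\dots,r+1\}$.

Direct substitution in (8) also gives $p_0(x^\star)=p_1(x^\star)=\mathbf e_0$. Since $\tau_J\ge B+2$, it gives $p_J=p_{J+1}=\mathbf e_0$ on all of $\mathcal B$.

**Mixing adjacent scales.** This step provides the bound on $\delta\Psi_l$. For $l\le J$, define
$$
\theta_l=\frac12+\frac{\varphi_{l+1}-\varphi_l}{A\tau_l},\qquad\Phi_l=\varphi_l+\frac{A\tau_l}2\Big(\theta_l^2-\frac14\Big).
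$$
By (9), $\theta_l\in[\frac14,\frac34]$, and $\Phi_l$ lies between $\varphi_l$ and $\varphi_{l+1}$. Let $v_l$ be $(1-\theta_l)p_l+\theta_lp_{l+1}$ with coordinate $0$ deleted. Set
$$
Z_l=\big(\iota_l\sqrt{1-\theta_l}\,\mathcal Zp_l,\ \iota_{l+1}\sqrt{2\theta_l}\,\mathcal Zp_{l+1}\big),
$$
$$
16\sigma_l^2=\|V\delta p_l\|^2+\|V\delta p_{l+1}\|^2+(\delta\theta_l)^2.
$$

We have the identity $\delta\Phi_l=(1-\theta_l)\delta\varphi_l+\theta_l\delta\varphi_{l+1}+\frac{A\tau_l}2(\delta\theta_l)^2$. By (10), the left side of property 1, divided by $\tau_l$, is at least
$$
\tfrac A2(\delta\theta_l)^2+\tfrac18\|V\delta p_l\|^2+\tfrac14\|V\delta p_{l+1}\|^2-(1-\theta_l)\iota_lS(p_l,p_l')-2\theta_l\iota_{l+1}S(p_{l+1},p_{l+1}').
$$
By (6) and $|\sqrt{\theta\theta'}-\theta|\le|\theta'-\theta|$, the last two terms differ from $-\mathrm{Im}\langle Z_l,Z_l'\rangle$ by at most
$$
3h^{3/2}|\delta\theta_l|\big(\|V\delta p_l\|+2\|V\delta p_{l+1}\|\big)\le\tfrac1{16}\|V\delta p_l\|^2+\tfrac18\|V\delta p_{l+1}\|^2+108h^3(\delta\theta_l)^2.
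$$
This proves property 1.

For property 2, (9) gives $|\Psi_l|\le6h$. Moreover, $\Psi_l$ is a quadratic polynomial in $\theta_{l-1},\theta_l$ with coefficients at most $A$ in absolute value. The bounds for $v_l$ and $Z_l$ follow from their definitions. Properties 3–5 follow from $\iota_0=\iota_1=0$, the statements on supports, and (9). ∎

### B.2 Embedding the Fields in a Convex Gradient Flow

**Lemma B.2** (embedding). *There are $N'\lesssim N$, $\kappa\ge1$, $\lambda\le1$ with $1/\lambda\lesssim N$, values $\Lambda(x,t)$, and curves $X(x,t)\in\mathbb R^{N-1}\times\mathbb R^{N'}$, for $x\in\mathcal B$ and $t\ge0$, with the following properties.*

1. *$X(x,0)=(x,0)$ and $\Lambda(x,0)=\Phi_0(x)$. Also $\|\dot X\|\lesssim1$, and $\dot X$ is Lipschitz in $t$ with constant $\lesssim N$.*
2. *The public part of $\dot X(x,t)$, that is, its first $N-1$ coordinates, is a convex combination of the $v_l(x)$. It equals $v_0(x)$ at $t=0$.*
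3. *With the last coordinate written separately, $\dot X$ lies in $\mathcal C=\{(z,\kappa+e):\|z\|\le e/2\}$. It equals $(0,\kappa)$ for $t\ge4\tau_J$.*
4. *The quantity*
$$
\mathcal D=\Lambda(x',t')-\Lambda(x,t)+\langle\dot X(x,t),X(x',t')-X(x,t)\rangle
$$
*is nonnegative, and $\|\dot X(x',t')-\dot X(x,t)\|^2\le2\mathcal D/\lambda+\beta^2\mathbf 1_{t'>0}$.*

*Proof.* We choose $\epsilon$ and then $\kappa$ below, with $1/\epsilon,\kappa\lesssim1$. Let $T_l=\epsilon^2\tau_l$. Put $\chi_0=1$, $\chi_{J+1}=0$, and $\chi_l(t)=\chi(t/T_l)$ for $1\le l\le J$.

The weights $\rho_l=\chi_l-\chi_{l+1}$ are nonnegative and sum to one. For $1\le l<J$ we have $\rho_l(t)=\rho(t/T_l)$. Moreover,
$$
P_l(t):=\int_0^t\rho_l\le4T_l\quad(l<J),\qquad\mu(t/T_l)\le\min\{\rho_{l-1}(t),\rho_l(t)\}\quad(l\ge1). \tag{11}
$$

For $\|z\|\le A$, let $\hat z=(z,\sqrt{4A^2-\|z\|^2})$. This map is 2-Lipschitz, and $\|\hat z\|=2A$. Let $\zeta_l=\sqrt{2A-\Psi_l}$, so that $|\delta\zeta_l|\le|\delta\Psi_l|$. Choose orthogonal vectors $o_0,\dots,o_{J-1}\in\mathbb R^J$, each with norm $\sqrt J$ and first entry $1$. These are the rescaled columns of an orthogonal matrix whose first row is constant.

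**The curves.** The curve $X(x,t)$ consists of the following orthogonal blocks.

- The *drift* $(x,0)\otimes\mathbf e_1+\sum_{l<J}P_l(t)\,\hat v_l\otimes o_l\in\mathbb R^N\otimes\mathbb R^J$. The public coordinates are the first $N-1$ entries of its first column.
- The *rotors* $\epsilon\tau_l\,a(t/T_l)\hat Z_l$, for $1\le l<J$.
- The *handovers* $\epsilon\tau_l\,\alpha(t/T_l)\zeta_l$, for $1\le l\le J$.
- The *clock* $s(t)$, with $s(0)=0$ and $\dot s(t)=\kappa\big(1+\ln(4T_J/\bar t)\big)$. Here $\bar t$ is the projection of $t$ onto $[T_1,4T_J]$.

The values are
$$
\Lambda(x,t)=\sum_{l=0}^J\rho_l(t)\Phi_l-\frac12\sum_{l=1}^J\tau_l\,q(t/T_l)\,\zeta_l^2-\int_0^t\omega,
$$
where
$$
\omega(t)=\dot s^2+4A^2J\sum_{l<J}\rho_l^2+\frac{4A^2}{\epsilon^2}\sum_{l=1}^{J-1}|\dot a(t/T_l)|^2+\frac{2A}{\epsilon^2}\sum_{l=1}^J\dot\chi(t/T_l).
$$

Properties 1 and 2 follow from Lemma A.2 and $v_J=0$. All blocks except the clock are at rest for $t\ge2T_J$. Before that time, $\dot s-\kappa\ge\kappa\ln2$. Property 3 therefore holds once $\kappa$ is at least three times the largest combined speed of the other blocks.

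**Two reserves.** For property 4, we compare all errors with the nonnegative quantities
$$
\Sigma=\sum_{l=0}^J\tau_l\rho_l(t)\sigma_l^2,\qquad\Gamma=\int_t^{t'}\ln(\bar\xi/\bar t)\,d\xi.
$$
For a given $1\le l\le J$, let $u,u'$ be the projections of $t/T_l,t'/T_l$ onto $[1,4]$, and let $\gamma_l=u'-u$. This projection does not change the values of $a,\alpha,q,\chi,\rho,\mu$ or of their derivatives. On $[T_l,4T_l]$, the derivative of $\ln\bar\xi$ is at least $1/(4T_l)$. Hence
$$
T_l\gamma_l^2\le8\Gamma,\qquad\text{and so}\qquad\tau_l\gamma_l^2\lesssim\Gamma. \tag{12}
$$

By summation by parts, the first sum in $\Lambda$ contributes
$$
\sum_l\rho_l(t)\,\delta\Phi_l+\sum_{l\ge1}\tau_l\big(\chi_l(t')-\chi_l(t)\big)\Psi_l' \tag{13}
$$
to $\mathcal D$. We split $\mathcal D$ into five groups, assigning to each block its own part of $\omega$. Functions of $u$ written without an argument are evaluated at $u$.

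**Main terms.** Take the first sum in (13), together with the inner product of the drift velocity with $(x'-x,0)\otimes\mathbf e_1$. By Lemma B.1, their total is at least
$$
\Sigma-\sum_{l=1}^{J-1}\tau_l\rho_l(t)\,\mathrm{Im}\langle Z_l,Z_l'\rangle. \tag{14}
$$

**The rest of the drift.** The $o_l$ are orthogonal and $\|\hat v_l\|=2A$. Scale $l<J$ therefore contributes exactly
$$
4A^2J\int_t^{t'}\rho_l(\xi)\big(\rho_l(t)-\rho_l(\xi)\big)\,d\xi-\tfrac J2\rho_l(t)P_l(t')\|\delta\hat v_l\|^2.
$$
Since $|\rho_l(t)-\rho_l(\xi)|\lesssim|\ln(\bar\xi/\bar t)|$, the first term is $\tilde{\mathcal O}(\Gamma)$. By (11), the second is $\tilde{\mathcal O}(\epsilon^2\Sigma)$.

**Rotors.** We have $\langle\hat Z_l,\hat Z_l'\rangle=4A^2-\frac12\|\delta\hat Z_l\|^2+\mathrm i\,\mathrm{Im}\langle Z_l,Z_l'\rangle$. Write
$$
a(u')\hat Z_l'-a\hat Z_l=a\,\delta\hat Z_l+\big(a(u')-a\big)\hat Z_l'
$$
and expand $a(u')-a=\dot a\gamma_l+\tilde{\mathcal O}(\gamma_l^2)$. The term $4A^2\tau_l|\dot a|^2\gamma_l$ cancels against the integral of $\omega$, up to $\tilde{\mathcal O}(\tau_l\gamma_l^2)$. What remains is
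$$
\tau_l\Big[\rho\,\mathrm{Im}\langle Z_l,Z_l'\rangle-\tfrac12\mathrm{Re}(\bar a\dot a)\|\delta\hat Z_l\|^2-\tfrac12|\dot a|^2\gamma_l\|\delta\hat Z_l\|^2+\tilde{\mathcal O}(\gamma_l^2)\Big].
$$
The first term cancels the corresponding term of (14) exactly. By (4), (5), (12) and $\|\delta\hat Z_l\|\le4A$, the others are $\tilde{\mathcal O}(\epsilon^2\Sigma)$, $\tilde{\mathcal O}(\sqrt{\Sigma\Gamma})$ and $\tilde{\mathcal O}(\Gamma)$, respectively.

**Handovers.** Combine the inner product from handover $l$, its $q$-term in $\Lambda$, and its term in the second sum of (13). The result is $\tau_l$ times
$$
\big(\chi(u')-\chi\big)\Psi_l'-\tfrac12q(\delta\zeta_l)^2+\mathrm{Re}\big(\overline{\dot\alpha}\,(\alpha(u')-\alpha)\big)\zeta_l\zeta_l'-\tfrac12\big(q(u')-q\big)(\zeta_l')^2.
$$
Expand in $\gamma_l$, and use $|\dot\alpha|^2-\frac12\dot q=\dot\chi$ and $\Psi_l'+(\zeta_l')^2=2A$. This gives
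$$
2A\dot\chi\gamma_l-\tfrac12q(\delta\zeta_l)^2-|\dot\alpha|^2\gamma_l\,\zeta_l'\,\delta\zeta_l+\tilde{\mathcal O}(\gamma_l^2).
$$
The first term cancels against the integral of $\omega$, up to $\tilde{\mathcal O}(\gamma_l^2)$. After multiplication by $\tau_l$, the other terms are $\tilde{\mathcal O}(\epsilon^2\Sigma)$, $\tilde{\mathcal O}(\sqrt{\Sigma\Gamma})$ and $\tilde{\mathcal O}(\Gamma)$, by (4), (5), (11) and (12).

**Clock.** Its contribution is
$$
\int_t^{t'}\dot s(\xi)\big(\dot s(t)-\dot s(\xi)\big)\,d\xi\ge\kappa^2\Gamma.
$$

**Combining the groups.** We obtain
$$
\mathcal D\ge\Sigma+\kappa^2\Gamma-K_0\epsilon^2\Sigma-K_1\big(\sqrt{\Sigma\Gamma}+\Gamma\big).
$$
The factor $K_0\lesssim1$ comes only from (4), (11) and Lemma B.1, so it is independent of $\epsilon$ and $\kappa$. Fix $\epsilon$ as a negative power of $k$ such that Lemma A.2 applies and $K_0\epsilon^2\le\frac14$. Then $K_1\lesssim1$ is independent of $\kappa$. Fix $\kappa\lesssim1$ so that property 3 holds and $\kappa^2\ge K_1^2+K_1+1$. It follows that
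$$
\mathcal D\ge\Sigma/2+\Gamma\ge0.
$$

It remains to compare velocities. By (5), (11), (12) and $1/\tau_0\lesssim N$,
$$
\|\dot X(x',t)-\dot X(x,t)\|^2\lesssim N\Sigma+2^{-k},
$$
$$
\|\dot X(x',t')-\dot X(x',t)\|^2\lesssim\sum_l\gamma_l^2\lesssim N\Gamma.
$$
If $t'=0$, then $|\dot a(u)|,|\dot\alpha(u)|\lesssim|\gamma_l|$, so $2^{-k}$ can be replaced by $N\Gamma$. Otherwise we use $2^{-k}\le\beta^4$. Property 4 follows. ∎

Apply Lemma A.1 to the triples $(X,-\dot X,\Lambda)$, and call the result $H$. It is convex, with Lipschitz constant $\lesssim1$ and smoothness constant $1/\lambda\lesssim N$. It satisfies
$$
-\nabla H\in\mathcal C\ \text{ everywhere},\qquad\|\nabla H(X)+\dot X\|\le\beta. \tag{15}
$$

At $t=0$ the interpolation is exact. Hence $H(x,0)=\Phi_0(x)$ on $\mathcal B$, and $x^\star$ minimizes $H(\cdot,0)$ because $v_0(x^\star)=0$. We have $\psi(x^\star)=-2$, while every $R$-limited point has $\psi\ge\ell_{N-1}\ge-1$. Therefore
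$$
H(x,0)-H(x^\star,0)\ge\tfrac12\qquad\text{for every $R$-limited }x\in\mathcal B. \tag{16}
$$

### B.3 Discrete Steps

**Lemma B.3** (one round progress). *Run gradient descent on $H$ from $(x,y)$, where $x\in\mathcal B$ is $r$-limited and $\|y\|\le\beta^2$. Let $t$ be the duration of the run. Assume one of the following:*

1. *All step sizes are at most $\beta^2$.*
2. *The run consists of epochs of $m\ge\beta^{-4}$ steps, with a constant step size within each epoch.*

*Then the clock advances by at least $t$, and each public coordinate $j>r+1$ moves by $\tilde{\mathcal O}(\beta t)$.*

*Proof.* The claim about the clock follows from (15).

Suppose first that all steps are at most $\beta^2$. Since $\beta^2\le2\lambda$, each gradient step is nonexpansive. Compare the run from $(x,0)$ with the curve $X(x,\cdot)$. By (15), a step of size $\eta$ increases their distance by at most $\eta\beta+\tilde{\mathcal O}(N\eta^2)$. The final distance is thus $\tilde{\mathcal O}(\beta t)$. The curve itself does not move the public coordinates $j>r+1$.

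The runs from $(x,y)$ and $(x,0)$ stay within $\beta^2$ of each other. Their displacements therefore differ by at most $t\beta^2/\lambda\lesssim\beta t$. This proves the claim for small steps.

Otherwise, the second assumption holds and some step exceeds $\beta^2$. Then $t\ge m\beta^2\ge\beta^{-2}$, and every step is at most $t/m$. We show that the public gradient is small for almost the whole run.

Let $\tilde H$ be $H$ plus $\kappa$ times the clock coordinate, and let $Y^\infty=X(0,4\tau_J)$. The velocity at $Y^\infty$ is $(0,\kappa)$, so Lemma A.1 gives $\tilde H\ge\tilde H(Y^\infty)-1$ everywhere.

Let $Y_0=(x,y)$, and let $Y$ be the iterate after steps of total size $t_0$. By (15),
$$
-\nabla\tilde H(Y)=(z,e),\qquad Y-Y_0=(\tilde z,\ \kappa t_0+\tilde e),
$$
with $\|z\|\le e/2$ and $\|\tilde z\|\le\tilde e/2$. Convexity gives
$$
1\ge\langle(z,e),Y-Y^\infty\rangle\ge e\big(t_0-2\|Y_0-Y^\infty\|\big).
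$$
Hence $\|z\|\le\beta$ once $t_0\ge t^*:=1/\beta+2\|Y_0-Y^\infty\|$, and $t^*\lesssim1/\beta$. The steps that begin before $t^*$ have total size at most $t^*+t/m\lesssim\beta t$. The entire public displacement is therefore $\tilde{\mathcal O}(\beta t)$. ∎

## C Plain Local Methods: Lower Bound (Proof of Theorem 5.1)

We first work in normalized units, in which $D=3\sqrt N$ and all broadcasts have norm at most $B$.

**The instance.** Let $n=4(bR)^2$ and $\bar d=N-1+nN'/2$. Draw a uniformly random $d\times\bar d$ matrix $U=[U_0,U_1,\dots,U_{n/2}]$ with orthonormal columns. The block $U_0$ has $N-1$ columns, and each other block has $N'$. Every data point of client $(i,\pm)$ has the loss
$$
f_{i,\pm}(x)=H(U_0^\top x,\ \pm U_i^\top x).
$$
Local epochs are then gradient descent on $H$, whatever the permutations. By convexity, $f(x)\ge H(U_0^\top x,0)$. Thus $U_0x^\star$ minimizes $f$, and its norm is at most $3\sqrt N$.

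By a union bound, with probability at least $3/4$ the $bR$ sampled clients use distinct private blocks.

**The server cannot guess hidden directions.** Fix the method's random seed and the cohorts. Let $\mathcal W_r$ be the span of all broadcasts and updates before round $r$. We claim that, given this history, the law of $U$ is invariant under orthogonal maps that fix $\mathcal W_r$ pointwise.

This holds initially. Assume it for $r$, and let $\mathcal G$ be the subgroup that also fixes $x^r$. Replacing $U$ by $QU$, with $Q\in\mathcal G$, replaces each new update $\Delta$ by $Q\Delta$. By invariance, we may generate $U$ as $QU'$, with $Q$ uniform on $\mathcal G$ and independent of $U'$. Given $U'$ and the new updates, $Q$ is uniform on a coset of the subgroup that fixes those updates. This proves the claim for $r+1$.

For $0\le r\le R$, let $z_r$ be the normalized component of $x^r$ orthogonal to $\mathcal W_r$, or zero if there is none. The nonzero $z_r$ are orthonormal. The claim gives
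$$
\mathbf E\|U^\top z_r\|^2\le\frac{\bar d}{d-(b+1)R}.
$$
Set $\nu=\beta^2/(2B)$ and $d=(b+1)R+\lceil4(R+1)\bar d/\nu^2\rceil$. By Markov's inequality, $\sum_r\|U^\top z_r\|^2\le\nu^2$ with probability at least $3/4$.

From now on, assume this event and the event that the private blocks are distinct. Together they have probability at least $1/2$.

**Induction over rounds.** We show that $U_0^\top x^r$ is $r$-limited. Write $x^r=v+z$, where $v$ is a linear combination of earlier updates and $z\in\mathrm{span}(z_0,\dots,z_r)$.

The vector $v$ lies in the range of $U$, and $\|U^\top z\|\le\nu\|z\|$. Projecting onto the orthogonal complement of that range gives $\|z\|\le2B$. Hence
$$
\|U^\top z\|\le\beta^2,\qquad\|v\|\le2B.
$$
The vector $v$ has no component in the private block of a newly sampled client. Every client therefore starts with a private part of norm at most $\beta^2$.

Write $v=\sum_i\xi_i\Delta_i$, summing over the clients of earlier rounds, and let $t_i$ be their durations. Only $\Delta_i$ has a component along the clock of client $i$, and that component has size at least $t_i$. Thus $|\xi_i|t_i\le2B$.

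By the induction hypothesis, Lemma B.3 applies to all these clients. For $j>r$, it gives
$$
|(U_0^\top x^r)_j|\le\beta^2+\sum_i|\xi_i|\,\tilde{\mathcal O}(\beta t_i)\lesssim bRB\beta.
$$
By the choice of $\beta$, this is at most $1/(4N)$, which completes the induction.

By (16), the output has error at least $1/2$ with probability at least $1/2$. Some fixed $U$ therefore gives expected error at least $1/4$.

**Rescaling.** Replace each loss $g(x)$ by $\Theta\,g(3\sqrt N\,x/D)$. The minimizer now has norm at most $D$, and the ball of radius $B$ becomes the ball of radius $RD$. The Lipschitz constant is $\lesssim\Theta\sqrt R/D$, and the smoothness constant is $\lesssim\Theta R^2/D^2$. Assumption 3.1 thus holds with $\Theta=\mathcal E/k^{C'}$ for an absolute $C'$, and the expected error is at least $\Theta/4$.

For large $c$, the condition $m\ge(2bR)^c$ gives the second case of Lemma B.3. A step size $\eta$ corresponds to the normalized step size $9N\Theta\eta/D^2$, and $D^2/\Theta\ge\max\{1/L,D/G\}$. The step-size condition in the theorem therefore gives the first case. Finally, $n$ and $d$ are polynomial in $bR$, and $k=\mathcal O(\log(2bR))$. ∎

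## D Similar Clients: Lower Bounds

### D.1 Proof of Theorem 5.2

Use $\beta=(2bmR)^{-C}$ and $n=4(bmR)^2$. Each sample is a uniformly random pair $(i,\pm)$, with loss $H(U_0^\top x,\pm\sqrt m\,U_i^\top x)$. Its Lipschitz constant is $\lesssim\sqrt m$, and its smoothness constant is $\lesssim mN$. With probability at least $3/4$, all $bmR$ samples use distinct blocks.

Up to signs, the empirical loss of a client is then
$$
\bar H(x,y_1,\dots,y_m)=\frac1m\sum_{j=1}^mH(x,\sqrt m\,y_j).
$$
This function is convex and $1/\lambda$-smooth. The isometry $(x,y)\mapsto(x,y/\sqrt m,\dots,y/\sqrt m)$ maps gradients of $H$ to gradients of $\bar H$. The small-step part of Lemma B.3 therefore applies to gradient descent on $\bar H$.

Suppose the normalized step sizes satisfy $\eta\le\beta^2/m^3$. Within an epoch, in any order, the iterate moves by $\tilde{\mathcal O}(m^{3/2}\eta)$. The epoch therefore differs from one gradient step on $\bar H$, of size $m\eta$, by
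$$
m\eta\cdot\tilde{\mathcal O}(m^{5/2}N\eta)=\tilde{\mathcal O}(m\eta\beta).
$$
By nonexpansiveness, these errors total $\tilde{\mathcal O}(\beta t)$ over a run of duration $t$. So the public coordinates $j>r+1$ again move by $\tilde{\mathcal O}(\beta t)$. The clock of each sample advances by at least $t/\sqrt m$.

The induction of Appendix C now has $|\xi_i|t_i\le2B\sqrt m$, and the smaller $\beta$ absorbs this factor. Rescale with $\Theta=\min\{LD^2/(mR^2),\,GD/\sqrt{mR}\}/k^{C'}$. For large $c$, the step-size condition of the theorem implies the normalized condition above. ∎

### D.2 Proof of Theorem 5.3

Take $b=1$ in the definition of $\beta$, and let
$$
F(Y)=\sup_{x,t}\big\{\Lambda(x,t)-\langle\dot X(x,t),Y-X(x,t)\rangle\big\}.
$$
Since $\mathcal D\ge0$, we have $F(X)=\Lambda$ and $-\dot X\in\partial F(X)$ along every curve. The function $F$ is $K$-Lipschitz, where $K=\sup\|\dot X\|\lesssim1$. As before, $x^\star$ minimizes $F(\cdot,0)$, and (16) holds for $F$.

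Let $s$ denote the clock coordinate of $y$, and define
$$
f_1(x,y)=\max\{F(x,y),\ F(x,-y)-2K^2s\},\qquad f_2(x,y)=f_1(x,-y).
$$
Then $f_2-f_1=2K^2s$ is linear. Their average is at least $F(x,0)$, with equality when $y=0$.

At time $t$ on any curve, $\|y\|\le Kt$ and $s\ge t$. Hence $F(x,-y)-F(x,y)\le2K^2s$ there, so $f_1=F$ on the curves. Since $f_1\ge F$ everywhere, the curves are gradient flows of $f_1$, and such flows are unique. Their mirror images are the flows of $f_2$. From a point $(x,0)$, the private displacements therefore cancel in the average.

We choose the coordinate system in response to the deterministic server. After it broadcasts $x^r$, choose the public direction $u_{r+1}$ orthogonal to $x^0,\dots,x^r$ and to $u_1,\dots,u_r$. Reply with the public displacement of the curve that starts at
$$
(\langle u_1,x^r\rangle,\dots,\langle u_r,x^r\rangle,0,\dots,0).
$$
By Lemmas B.1 and B.2, this reply involves only $u_1,\dots,u_{r+1}$.

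Once the output is known, choose all remaining public and private directions orthogonal to $x^0,\dots,x^R$ and to the directions already chosen. Every reply is correct for the resulting instance, and the output is $R$-limited. Its error is at least $1/2$. Rescaling with $\Theta=GD/(k^{C'}\sqrt R)$ completes the proof. ∎
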